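\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hop}{\mathcal{H}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Wt}{\widetilde W}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EK}{\mathsf{K}}

\title{Uniform sharp interface estimates for marble sulfation\\ in monuments with corners and fine details}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sulfation of marble is modelled by a reaction-diffusion system in which the porosity changes as the stone turns into gypsum. For fast reactions or long times the system is expected to reduce to a one-phase Stefan problem. With variable porosity this has been established in one space dimension, while the crust near corners and decorations has been studied by simulation.

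We prove the reduction in every dimension, for domains satisfying an exterior density condition, which include all bounded Lipschitz domains. The stone is initially homogeneous and free of pollutant. The boundary concentration is constant and obeys the usual bound that gives a maximum principle. If $\ell$ is the width of the reaction layer and $X$ the nominal crust thickness, the Stefan problem predicts at every point the value of $X$ at which the stone is converted, with error $O(\ell\log(2+X/\ell))$. This holds also through the singularities of the front. The time integral of the concentration is approximated uniformly with error $O(\ell X)$, and this order is attained in balls when the porosity has nonzero derivative. As applications we show that Lipschitz corners are rounded self-similarly, we enclose the front in a right-angled edge between two explicit curves, and we show that the trace of a periodic relief on the Stefan front fades exponentially with depth.
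\end{abstract}

\section{Introduction}

Sulfur dioxide diffuses into the pores of marble and converts the calcium carbonate into a fragile crust of gypsum. To plan the conservation of a monument one would like to know when each of its points will be reached by this crust. The standard quantitative description is the model of Aregba-Driollet, Diele and Natalini \cite{ADN},
\begin{equation}\label{eq:model}
\partial_t(\varphi(c)s)=d\,\nabla\cdot(\varphi(c)\nabla s)-\frac a{m_c}\varphi(c)sc,
\qquad
\partial_tc=-\frac a{m_s}\varphi(c)sc .
\end{equation}
Here $s$ and $c$ are the concentrations of $\mathrm{SO_2}$ and of carbonate, $a$ is the reaction rate, and $\varphi$ is the porosity, usually $\varphi(c)=\alpha c+\beta$.

For a flat surface the behaviour of \eqref{eq:model} is understood. Guarguaglini and Natalini \cite{GN07} proved that on the half-line the solutions approach those of a one-phase Stefan problem, both for $a\to\infty$ and for large times. Hence the crust grows like $\sqrt t$. Semplice \cite{Sem} pointed out that no such analysis was available for complex geometries. He asked whether and by how much the crust is rounded at a corner, and whether the model can predict it near the fine details of a decoration. He studied the corner with an implicit numerical scheme, which was later extended to general shapes in \cite{CSS}. The analytical literature also contains well-posedness results in three dimensions \cite{BCFGN} and for random boundary data \cite{MMU}. To our knowledge, the Stefan limit of \eqref{eq:model} with variable porosity has not been proved for general domains in more than one dimension, even without a rate.

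When $\varphi$ is constant the situation is simpler. The time integral $w$ of $s$ then solves a penalised obstacle problem, which has a comparison principle; see \cite{HHP96,HHP00} for the fast reaction limit of such systems. When $\varphi$ varies, the diffusivity at a point depends on the whole history of $s$ there. The equation for $w$ acquires the divergence of a memory term, which is not small and which stays in the crust after the front has passed.

In this paper we prove error estimates for the Stefan approximation that are uniform in space, time and reaction rate. We take $c=c_0$ and $s=0$ initially and a constant value $s=s_0$ on the surface, with $s_0\max\varphi'\le m_s/m_c$. The only geometric hypothesis is the exterior density condition \eqref{eq:thick}. Put
\begin{equation}\label{eq:scales}
\ell=\sqrt{\frac{d\,m_c}{a\,c_0}},\qquad
\sigma=\frac{\varphi(0)\,m_c\,s_0}{m_s\,c_0},\qquad
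X(t)=\sqrt{2\sigma d\,t}.
\end{equation}
These are the width of the reaction layer, the Stefan number, and the nominal thickness of a flat crust. Let $D(x)$ be the value of $X$ when the Stefan front reaches $x$; it does not depend on $a$. Our main result, Theorem \ref{th:main}, implies that the time $t_{1/2}(x)$ at which half of the carbonate at $x$ is consumed satisfies
\begin{equation}\label{eq:half}
\big|X(t_{1/2}(x))-D(x)\big|\le C\,\ell\,\log\Big(2+\frac{D(x)}\ell\Big)
\end{equation}
at every point of the stone. The constant depends on the shape only through \eqref{eq:thick}, and it stays bounded as $\sigma\to0$. No regularity of the front is needed, so \eqref{eq:half} also covers points where fronts collide or where the last piece of marble disappears. For a bounded stone the error is $O(a^{-1/2}\log a)$ as $a\to\infty$. The theorem also gives a uniform bound for the error in $w$, which is sharp by Theorem \ref{th:sharp}.

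The proof has two steps. First, the Harnack inequality on the scale $\ell$ shows that the memory term is bounded in a Morrey norm, however long the front takes to cross a point. Second, the obstacle problem is stable under such perturbations: the error can be reduced by a fixed factor at the price of a small shift in time, and this can be repeated. The usual passage from a uniform error to an interface error by nondegeneracy (see e.g.\ \cite{Noc}) would give only the order $\sqrt{\ell X}$. We borrow from Caffarelli \cite{Caf77,Caf78} the auxiliary paraboloid and the comparison between space and time derivatives.

Section \ref{sec:scalar} contains the stability theory for the obstacle problem. Section \ref{sec:sulf} applies it to \eqref{eq:model}, proves sharpness, and treats corners and reliefs. Section \ref{sec:concl} lists some questions that remain open.

\section{Scalar equations}\label{sec:scalar}

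Throughout, $\Omega$ is a nonempty proper open subset of $\R^n$, $n\ge1$, such that for some $\delta>0$
\begin{equation}\label{eq:thick}
|B_r(x)\setminus\Omega|\ge\delta|B_r|\qquad\text{for all }x\in\partial\Omega,\ r>0 .
\end{equation}
This condition is invariant under dilations. It holds for bounded Lipschitz domains and for Lipschitz epigraphs. We write $d_\Omega$ for the distance from $\R^n\setminus\Omega$, and
\[
\Hop=\partial_t-\Delta,\qquad Q_r(x,t)=B_r(x)\times(t-r^2,t],\qquad \xi=\xi(t)=\sqrt{2\sigma t}.
\]
We fix $\bar\sigma\ge1$ and let $0<\sigma\le\bar\sigma$. The letters $C$ and $\kappa$ denote positive constants, which may change from line to line. They depend only on $n,\delta,\bar\sigma$, on the numbers $\Lambda,\gamma$ of Definition \ref{def:approx} when these occur, and on $\varphi$ in Section \ref{sec:sulf}. We use freely the maximum principle for continuous subcaloric functions that are bounded above on an open subset of $\R^n\times(0,T)$.

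\subsection{The Stefan problem}

The time integral of the Stefan temperature is the continuous function $W\ge0$, bounded on bounded time intervals, that solves
\begin{equation}\label{eq:obst}
\Hop W=-\one_{\{W>0\}}\ \text{ in }\Omega\times(0,\infty),\qquad
W=\sigma t\ \text{ on }\partial\Omega,\qquad W(\cdot,0)=0 .
\end{equation}
It is constructed by penalisation \cite{FK}, and \eqref{eq:thick} gives continuity at the boundary. By linear theory \cite{LSU}, $W$ is locally in $W^{2,1}_p$ for all $p<\infty$, and $\nabla W$ is continuous in $\Omega\times(0,\infty)$. We set $W=\sigma t$ outside $\Omega$ and $W=0$ for $t\le0$.

Let $u\ge0$ be a bounded solution of $\Hop u=-\one_{\{u>0\}}$, and let $V\ge0$ satisfy $\Hop V\ge-1$. Then $u-V$ is subcaloric where it is positive. So $u\le V$ as soon as this holds on the parabolic boundary. This comparison principle gives uniqueness, and also
\begin{equation}\label{eq:basic}
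0\le W\le\sigma t,\qquad 0\le W_t\le\sigma,\qquad tW_t\ge W .
\end{equation}
The middle inequalities come from comparing $W$ with its time translates. For the last one, take $V=W(x,\mu t)/\mu$ with $\mu>1$, which satisfies $\Hop V\ge-1$ because $W_t\ge0$.

We write $\Wt(x,\xi(t))=W(x,t)$, with $\Wt=0$ for $\xi\le0$, and define
\[
D(x)=\inf\{\xi>0:\ \Wt(x,\xi)>0\}.
\]
Thus the Stefan crust is $\{W>0\}=\{D<\xi\}$. The first lemma bounds the speed of the front from below.

\begin{lemma}\label{lem:speed}
For $x\in\Omega$, $t\ge0$ and $h>0$,
\begin{gather}
W(x,t+h)-W(x,t)\ge\kappa h\sqrt{\frac{\sigma W(x,t)}{t+h}},\label{eq:gain}\\
\sqrt{\Wt(x,\xi)}\ge\kappa\,(\xi-D(x))_+ .\label{eq:quad}
\end{gather}
Moreover $D$ is Lipschitz on $\R^n$ with constant $C$, and $d_\Omega/\sqrt n\le D\le Cd_\Omega$.
\end{lemma}

\begin{proof}
Let $R^2=\sigma t/(4\bar\sigma)\le t/4$. The function $\sigma t-W$ lies between $0$ and $\sigma t$, vanishes on $\partial\Omega$, and satisfies $|\Hop(\sigma t-W)|\le\sigma+1$. By \eqref{eq:thick} and the boundary H\"older estimate on the scale $R$,
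\[
\sigma t-W(x,t)\le C\sigma t\,(d_\Omega(x)/R)^{\gamma_0}
\]
for some $\gamma_0>0$ depending on $n$ and $\delta$. Therefore $W(x,t)\le\sigma t/2$ implies $d_\Omega(x)\ge\kappa R$. At such points the interior gradient estimate gives
\[
|\nabla W|\le C(\sigma t/R+R)\le C\sqrt{\sigma t}.
\]

Let $U=\{0<W<\sigma t/2\}$ and $\Theta=M\sqrt{t/\sigma}\,W_t$. In $U$ the derivatives of $W$ are caloric, so $\Hop\Theta\ge0$ there. Where $W\ge\sigma t/2$ we have $\Theta\ge\frac M2\sqrt{\sigma t}$ by \eqref{eq:basic}. We fix $M$ so large that $\Theta\ge\sqrt{2W}$ where $W\ge\sigma t/2$, and $\Theta\ge|\nabla W|$ where $W=\sigma t/2$.

For a unit vector $e$, the function $\partial_eW-\Theta$ is subcaloric in $U$. Its upper limit is nonpositive at every point of $\partial U$, because $\nabla W=0$ where $W=0$. Hence
\begin{equation}\label{eq:gradW}
|\nabla W|\le\Theta\quad\text{in }U .
\end{equation}
In the open set $U'=U\cap\{\sqrt{2W}>\Theta\}$ we then have
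\[
\Hop\sqrt{2W}=\frac{|\nabla W|^2-2W}{(2W)^{3/2}}\le0 .
\]
So $\sqrt{2W}-\Theta$ is subcaloric in $U'$ and has nonpositive upper limits on $\partial U'$. It follows that $U'$ is empty, that is,
\[
\sqrt{2W}\le M\sqrt{t/\sigma}\,W_t\qquad\text{wherever }W>0 .
\]
Integration in time gives \eqref{eq:gain} and \eqref{eq:quad}.

By \eqref{eq:gradW}, $\Wt$ is nondecreasing along the line $l\mapsto(x+le,\xi+Ml)$ whenever this line runs in $U$. If $\Wt$ is positive at $l=0$, it therefore stays positive for all $l>0$. This shows that $D$ is $M$-Lipschitz. Since $D=0$ outside $\Omega$, we get $D\le Md_\Omega$. The lower bound follows by comparison with $V(y)=|y-x|^2/(2n)$.
\end{proof}

\subsection{Stability under a bounded flux}

\begin{definition}\label{def:approx}
Fix $\Lambda\ge1$ and $\gamma\in(0,1)$. A bounded continuous function $u\ge0$ on $\overline\Omega\times[0,T]$ is an \emph{approximate solution} if, in the sense of distributions in $\Omega\times(0,T)$,
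\[
\Hop u=-1+f+\nabla\cdot F,\qquad 0\le f\le\Lambda e^{-u/\Lambda},
\]
where the vector field $F$, extended by zero outside $\Omega$, satisfies
\begin{equation}\label{eq:morrey}
\int_{B_r(x)}|F(y,t)|\,dy\le\Lambda r^{n-1+\gamma}
\qquad(x\in\R^n,\ 0<r\le1,\ 0<t<T).
\end{equation}
\end{definition}

All time translates of $W$ are approximate solutions, with $F=0$ and $f=\one_{\{W=0\}}$. In general $F$ has no sign and is not small. The next lemma replaces the comparison principle in this class.

\begin{lemma}\label{lem:contr}
There are constants $\eta>0$ and $E_*\ge2/\eta$, depending only on $n,\Lambda,\gamma$, with the following property. Let $u,v$ be approximate solutions with $u\le v$ on the parabolic boundary, and let $E\ge E_*$. Assume that
\[
u\le v+E\ \text{ everywhere},\qquad u\le\eta E^2\ \text{ wherever }u>v+E/2 .
\]
Then $u\le v+\frac34E$.
\end{lemma}

\begin{proof}
Let $(x_0,t_0)$ be a point at which $u>v+E/2$. With $\varepsilon>0$ to be chosen, put
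\[
\rho=\varepsilon E,\qquad \lambda=\frac{4n+2}{\varepsilon^2E},\qquad
t_1=(t_0-\rho^2)_+,\qquad P=\frac{|x-x_0|^2+t_0-t}{4n+2}.
\]
Then $\Hop P=-1/2$. Also $\lambda P\ge E$ where $|x-x_0|=\rho$ or $t=t_0-\rho^2$. We take $E_*$ so large, depending on $\varepsilon$, that for all $E\ge E_*$
\[
\rho\ge1,\qquad\lambda\le1,\qquad 2\Lambda e^{-E/(2\Lambda)}\le\lambda/2 .
\]

Let $\Gamma$ be the heat kernel of $\R^n$. Put $F=(1+\lambda)F_u-F_v$ and
\[
z(x,t)=\int_{t_1}^t\int_{\R^n}\nabla\Gamma(x-y,t-t')\cdot F(y,t')\,dy\,dt',
\]
so that $\Hop z=\nabla\cdot F$. By \eqref{eq:morrey} and a covering argument, the integral of $|F|$ over any ball of any radius $r$ is at most $C(r^{n-1+\gamma}+r^n)$. Summing over balls of radius $\sqrt\tau$, where $\tau=t-t'$, we find for $t_1\le t\le t_0$
\[
|z|\le C\int_0^{\rho^2}\big(\tau^{\gamma/2-1}+\tau^{-1/2}\big)\,d\tau\le C_1\rho .
\]
Here $C_1$ depends only on $n,\Lambda,\gamma$. We now fix $\varepsilon=1/(16C_1)$ and $\eta=\varepsilon^2/(8(4n+2))$, and we enlarge $E_*$ so that $E_*\ge2/\eta$. Thus $|z|\le E/16$ and $\lambda\eta E^2=E/8$.

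Consider the function
\[
g=u-v+\lambda(u-P)-z
\]
in the open set $U=\{u>v+E/2\}\cap\big((\Omega\cap B_\rho(x_0))\times(t_1,t_0)\big)$. Since $\Hop g$ is bounded, $g$ is continuous in $U$. There $u>E/2$, and so
\[
\Hop g=(1+\lambda)f_u-f_v-\lambda/2\le0 .
\]

The closure of $U$ does not meet $\partial\Omega$ or $\{t=0\}$. So at a point of $\partial U$ with $t<t_0$, either $u-v=E/2$, or else $\lambda P\ge E\ge u-v$. In both cases the upper limit of $g$ is at most $E/2+E/8+E/16$. The maximum principle gives $g\le\frac{11}{16}E$ in $U$. Finally $u-v\le g+\lambda P+z$, and $P(x_0,t)\to0$ as $t\uparrow t_0$. Hence $(u-v)(x_0,t_0)\le\frac34E$.
\end{proof}

\begin{theorem}\label{th:stab}
Let $u$ be an approximate solution for every $T$, with fixed $\Lambda$ and $\gamma$. Assume that $0\le u\le\sigma t$ and that $u=\sigma t$ on $\partial\Omega$. Then, with $b=C\log(2+\xi)$,
\begin{gather}
|u(x,t)-W(x,t)|\le C\xi,\label{eq:stab1}\\
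\Wt(x,\xi-b)-C\le u(x,t)\le\Wt(x,\xi+b)+C .\label{eq:stab2}
\end{gather}
\end{theorem}

\begin{proof}
Fix $T$ and let $E$ be the supremum of $|u-W|$ over $\Omega\times[0,T]$. Both functions are at most $\sigma T$. If $E\ge E_*$ and $\eta E^2\ge\sigma T$, Lemma \ref{lem:contr} applies to the pairs $(u,W)$ and $(W,u)$ and gives $E\le\frac34E$, which is absurd. So $E\le C(1+\xi(T))$. Since also $E\le\xi(T)^2/2$, we obtain \eqref{eq:stab1}.

We prove \eqref{eq:stab2} at time $T$. We may assume that $\xi(T)$ is large, since otherwise the additive constants suffice. Let $h=M\sqrt{T/\sigma}$, where the constant $M$ is chosen so that, by \eqref{eq:gain},
\begin{equation}\label{eq:gain2}
W(x,t+h)-W(x,t)\ge\sqrt{W(x,t)/\eta}\qquad\text{whenever }t+h\le2T .
\end{equation}
Let $E_j=(3/4)^j\sigma T$, and let $J$ be the first index with $E_J<E_*$. Then $J\le C\log(2+\xi(T))$, and so $Jh\le T$ for large $\xi(T)$. Writing $W_j=W(\cdot,\cdot+jh)$, we claim that
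\begin{equation}\label{eq:induct}
W_{-j}-E_j\le u\le W_j+E_j\qquad\text{in }\Omega\times[0,T],\quad0\le j\le J .
\end{equation}
This is clear for $j=0$. Assume it for some $j<J$.

At a point where $u>W_{j+1}+E_j/2$ we have $W_{j+1}-W_j<E_j/2$. Then \eqref{eq:gain2} gives $W_j\le\eta E_j^2/4$, and so $u\le\eta E_j^2/4+E_j\le\eta E_j^2$. Lemma \ref{lem:contr}, applied to $(u,W_{j+1})$, gives the upper bound for $j+1$.

At a point where $W_{-j-1}>u+E_j/2$ we have $W_{-j}-W_{-j-1}<E_j/2$. Then \eqref{eq:gain2} gives $W_{-j-1}\le\eta E_j^2/4$. Lemma \ref{lem:contr}, applied to $(W_{-j-1},u)$, gives the lower bound for $j+1$. This proves \eqref{eq:induct}.

To conclude, take $j=J$ and observe that
\[
|\xi(T\pm Jh)-\xi(T)|\le\frac{2\sigma Jh}{\xi(T)}=\sqrt2\,MJ .\qedhere
\]
\end{proof}

\section{Marble sulfation}\label{sec:sulf}

We return to \eqref{eq:model}. We measure lengths in units of $\ell$, time in units of $\ell^2/d$, $c$ in units of $c_0$, $\varphi$ in units of $\varphi(0)$, and $s$ in units of $s_0/\sigma$; see \eqref{eq:scales}. The problem becomes
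\begin{equation}\label{eq:sys}
\begin{cases}
\partial_t(\varphi(c)s)-\nabla\cdot(\varphi(c)\nabla s)=-\varphi(c)sc=\partial_tc&\text{in }\Omega\times(0,\infty),\\
s=\sigma&\text{on }\partial\Omega,\\
s=0,\quad c=1&\text{at }t=0,
\end{cases}
\end{equation}
and $\xi=X/\ell$. The reaction rate now enters only through a dilation of $\Omega$, which leaves $\delta$ unchanged. So estimates that are uniform in $\Omega$ and $t$ cover both fast reactions and long times. We assume
\begin{equation}\label{eq:hyp}
\varphi\in C^1([0,1]),\qquad\varphi>0,\qquad\varphi(0)=1,\qquad\sigma\max\varphi'\le1 .
\end{equation}
The last condition is the one that gives $s\le\sigma$; compare \cite[(2.10)]{BCFGN}. For linear porosity it reads $\alpha s_0\le m_s/m_c$ in the original variables. It is void if gypsum is more porous than marble, and for the values of $\alpha,m_s,m_c$ used in \cite{Sem} it allows $s_0\le64$.

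By a \emph{solution} of \eqref{eq:sys} we mean a pair $(s,c)$ with the following properties. The function $s$ is continuous on $\R^n\times(0,\infty)$, with $\nabla s\in L^2_{\rm loc}$ there. It satisfies $0\le s\le\sigma$, it equals $\sigma$ outside $\Omega$, and $s(\cdot,t)\to0$ in $L^1_{\rm loc}(\Omega)$ as $t\to0$. The equation for $c$ holds for every $x\in\R^n$, with $c(x,0)=1$, and the equation for $s$ holds in distributions in $\Omega\times(0,\infty)$. Solutions exist by Proposition \ref{prop:exist}; uniqueness will not be needed. We put
\[
w(x,t)=\int_0^ts(x,t')\,dt',\qquad\text{so that}\qquad e^{-w\max\varphi}\le c\le e^{-w\min\varphi}.
\]

\begin{theorem}\label{th:main}
Assume \eqref{eq:thick}, \eqref{eq:hyp} and $0<\sigma\le\bar\sigma$. There are $C,\kappa>0$, depending only on $n,\delta,\bar\sigma,\varphi$, such that every solution of \eqref{eq:sys} satisfies, for all $x\in\Omega$ and $t>0$,
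\begin{gather}
|w(x,t)-W(x,t)|\le C\xi,\label{eq:main1}\\
\big|c(x,t)-\one_{\{D(x)\ge\xi\}}\big|\le C(2+\xi)^Ce^{-\kappa|\xi-D(x)|}.\label{eq:main2}
\end{gather}
\end{theorem}

Since $W$ is of size $\xi^2$, the relative error in \eqref{eq:main1} is $O(\ell/X)$. When $c=1/2$, \eqref{eq:main2} gives $|\xi-D|\le C\log(2+\xi)$. This implies $\xi\le2D+C$, and \eqref{eq:half} follows on returning to the original units.

\subsection{Estimates on the scale of the reaction layer}

Put $p=\varphi(c)$ and $q=\varphi(c)c\,(1-\varphi'(c)s)$. The equation for $s$ reads
\begin{equation}\label{eq:lin}
\Lop s:=p\,s_t-\nabla\cdot(p\nabla s)+qs=0,
\end{equation}
where $p\,s_t$ stands for $(ps)_t-p_ts$. By \eqref{eq:hyp},
\begin{equation}\label{eq:coef}
\kappa\le p\le C,\qquad|p_t|\le C,\qquad0\le q\le C .
\end{equation}
We shall not use any regularity of $p$ in $x$. Under \eqref{eq:coef}, Moser's estimates \cite{Mos} hold in the following form. There is $\nu>0$ such that, for bounded weak sub- and supersolutions $u\ge0$ in $Q_{2r}(x,t)$ with $r\le10$,
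\begin{align}
\sup_{Q_r}u^\nu&\le Cr^{-n-2}\iint_{Q_{2r}}u^\nu&&\text{if }\Lop u\le0,\label{eq:moser1}\\
r^{-n-2}\int_{t-3r^2}^{t-2r^2}\int_{B_r}u^\nu&\le C\inf_{Q_r}u^\nu&&\text{if }\Lop u\ge0.\label{eq:moser2}
\end{align}
Together they give the Harnack inequality for solutions, and chaining extends it to cylinders of other proportions.

The Harnack inequality with a time-dependent weight is studied in \cite{Par}. In our case the weight affects Moser's proof in only two places, as we now explain. Multiplication by $e^{Ct}$ reduces the matter to $q=0$. For a cutoff $\zeta$, the chain rule
\[
\int p\,u_t\,G'(u)\zeta^2=\frac d{dt}\int p\,G(u)\zeta^2-\int G(u)\,\partial_t(p\zeta^2)
\]
follows by mollification in time and Friedrichs' commutator lemma. When $G$ is a power, the term containing $p_t$ is of the same kind as the one containing $\partial_t\zeta^2$. For a supersolution, let $v=-\log u$, let $\zeta=\zeta(x)$, and let $\bar v(t)$ be the mean of $v$ with weight $p\zeta^2$. Then
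\[
\Big(\int p\zeta^2\Big)\bar v'+\kappa\int\zeta^2|\nabla v|^2\le Cr^{n-2}+\int p_t\zeta^2(v-\bar v).
\]
The weighted Poincar\'e inequality absorbs the last term, at the cost of $Cr^{n+2}$. What remains is Moser's logarithmic inequality. The rest of his proof does not use the equation.

\begin{lemma}\label{lem:local}
For $x\in\R^n$ and integers $j\ge2$ let
\[
M_j=\sup_{B_1(x)\times[j-1,j+1]}s,\qquad m_j=\inf_{B_1(x)\times[j,j+1]}s .
\]
Then $M_j\le Cm_{j+2}$. Moreover there is $\gamma\in(0,1)$, depending only on $n,\delta,\bar\sigma,\varphi$, such that for $0<2r\le R\le1$ and $t\ge2R^2$,
\begin{equation}\label{eq:grad}
\iint_{Q_r(x,t)}|\nabla s|\le Cr^{n+1}(r/R)^\gamma\sup_{Q_R(x,t)}s .
\end{equation}
\end{lemma}

\begin{proof}
The function $u=(\sigma-\varepsilon-s)_+$ is supported in $\Omega\times(0,\infty)$ and satisfies $pu_t-\nabla\cdot(p\nabla u)\le qs$. Letting $\varepsilon\to0$, we see that $\Lop s\ge0$ in all of $\R^n\times(0,\infty)$.

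If $B_2(x)\subset\Omega$, the first claim is the Harnack inequality. Otherwise \eqref{eq:thick} gives $|B_3(x)\setminus\Omega|\ge\kappa$. Since $s=\sigma$ on this set, \eqref{eq:moser2} and chaining give $m_{j+2}\ge\kappa\sigma\ge\kappa M_j$.

Let $S=\sup_{Q_R}s$, and let $\omega(\rho)$ be the oscillation of $s$ on $Q_\rho(x,t)$. We claim that for $\rho\le R$
\[
\omega(\rho/8)\le(1-\kappa)\,\omega(\rho)+CS\rho^2 .
\]
If $B_{\rho/4}(x)\subset\Omega$, this is the usual consequence of \eqref{eq:moser2}, with $qs$ treated as a bounded source. Otherwise $s$ takes its maximal value $\sigma$ on a fixed fraction of $B_{\rho/2}(x)$. We then apply \eqref{eq:moser2}, with $q=0$, to the nonnegative supersolution
\[
s(y,t')-\inf_{Q_\rho}s+CS(t'-t+\rho^2),
\]
and the claim follows. By iteration, $\omega(\rho)\le CS(\rho/R)^\gamma$.

Now test \eqref{eq:lin} with $(s-k)\zeta^2$, where $\zeta$ is a cutoff in $Q_{2r}$. We take $k=s(x,t)$ if $B_{2r}(x)\subset\Omega$, and $k=\sigma$ otherwise. This gives
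\[
\iint_{Q_r}|\nabla s|^2\le Cr^n\omega(2r)^2+Cr^{n+2}S\,\omega(2r)\le Cr^nS^2(r/R)^{2\gamma},
\]
and \eqref{eq:grad} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{prop:exist}
Under \eqref{eq:thick} and \eqref{eq:hyp}, problem \eqref{eq:sys} has a solution. If $\Omega$ is a ball, it has a radial solution.
\end{proposition}

\begin{proof}
Let $\Omega_k=\Omega\cap B_k$, which satisfies \eqref{eq:thick} with constant $\min(\delta,1/2)$. Given $\bar s\in L^2(\Omega_k\times(0,k))$ with $0\le\bar s\le\sigma$, define $c$, $p$ and $q$ using $\bar s$ in place of $s$. Solve the linear equation \eqref{eq:lin} with zero initial value and boundary value $\sigma\min(kt,1)$. Galerkin's method and the chain rule above give a unique solution in the energy class, and $0\le s\le\sigma$ because $q\ge0$. The map $\bar s\mapsto s$ is compact by the H\"older estimate, and continuous by uniqueness. Schauder's theorem gives a fixed point, which in a ball can be sought among radial functions.

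The H\"older and energy estimates in Lemma \ref{lem:local} use only \eqref{eq:thick} and \eqref{eq:coef}. They are uniform in $k$ on compact subsets of $\R^n\times(0,\infty)$. After extension by zero to $t<0$, they are also uniform on compact subsets of $\Omega\times[0,\infty)$. A subsequence therefore converges to a solution.
\end{proof}

The next proposition is the link with Section \ref{sec:scalar}. Its proof rests on the fact that a gradient of $s$ near $x$ forces, shortly afterwards, a proportional increase of $w$ at all points near $x$. The carbonate there is used up before much flux can accumulate.

\begin{proposition}\label{prop:flux}
For all $x\in\R^n$ and $0<r\le1$,
\begin{equation}\label{eq:flux}
\int_0^\infty\int_{B_r(x)}c\,|\nabla s|\le Cr^{n-1+\gamma}.
\end{equation}
For every $T$, the function $w$ is an approximate solution, with $\Lambda$ and $\gamma$ depending only on $n,\delta,\bar\sigma,\varphi$. It satisfies
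\begin{equation}\label{eq:weq}
\begin{gathered}
\Hop w=-1+f+\nabla\cdot F,\\
f=c-(\varphi(c)-1)s,\qquad F=\int_0^t(\varphi(c)-1)\nabla s\,dt'.
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
By covering we may assume $r\le1/2$. For $j\ge2$, cover $[j,j+1]$ by $Cr^{-2}$ intervals of length $r^2$ and use \eqref{eq:grad} with $R=1$. We obtain
\[
\int_j^{j+1}\int_{B_r(x)}|\nabla s|\le Cr^{n-1+\gamma}M_j\le Cr^{n-1+\gamma}m_{j+2}.
\]
Let $S_j=\sum_{i=2}^{j-1}m_i$. On $B_1(x)\times[j,\infty)$ we have $w\ge S_j\ge S_{j+3}-3\sigma$, and so $c\le Ce^{-\kappa S_{j+3}}$. The contribution of $t\ge2$ to \eqref{eq:flux} is thus at most $Cr^{n-1+\gamma}$ times
\[
\sum_{j\ge2}(S_{j+3}-S_{j+2})\,e^{-\kappa S_{j+3}}\le\int_0^\infty e^{-\kappa y}\,dy=\frac1\kappa .
\]

We split $(0,2]$ into the intervals $[2R^2,4R^2]$ with $R^2=2^{-k}$, $k\ge1$. If $r\le R/2$, then \eqref{eq:grad} bounds the contribution of such an interval by $Cr^{n-1+\gamma}R^{2-\gamma}$. If $r>R/2$, we cover $B_r(x)$ by $C(r/R)^n$ balls of radius $R/2$ and get the bound $Cr^nR$. Both bounds are at most $Cr^{n-1+\gamma}R$, which is summable in $k$. This proves \eqref{eq:flux}.

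In particular $\nabla s$ is locally integrable up to $t=0$. Integrating \eqref{eq:sys} in time gives
\begin{equation}\label{eq:mass}
\nabla\cdot\int_0^t\varphi(c)\nabla s\,dt'=\varphi(c)s+1-c ,
\end{equation}
which is \eqref{eq:weq}. Since $|\varphi(c)-1|\le Cc$, the bound \eqref{eq:morrey} follows from \eqref{eq:flux}, and $f\le Cc\le Ce^{-\kappa w}$. Finally $(\varphi(c)-1)s\le c$ by \eqref{eq:hyp}, so $f\ge0$.
\end{proof}

\subsection{Position of the front}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Proposition \ref{prop:flux}, Theorem \ref{th:stab} applies to $w$. This gives \eqref{eq:main1}, and also \eqref{eq:stab2} with $b=C\log(2+\xi)$. We prove \eqref{eq:main2}. There is nothing to show if $|\xi-D(x)|\le b+C$, because the constants can be chosen so that the right-hand side then exceeds $1$.

If $\xi\ge D(x)+b$, then \eqref{eq:stab2} and \eqref{eq:quad} give $w\ge\kappa(\xi-b-D(x))^2-C$. Since $c\le e^{-\kappa w}$, \eqref{eq:main2} follows.

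Now let $D(x)\ge\xi+b+C$. Since $D$ is Lipschitz, we have $D\ge\xi+b$ on $B_\rho(x)$, where
\[
\rho=\kappa\,(D(x)-\xi-b)\ge3 .
\]
This ball lies in $\Omega$. By \eqref{eq:stab2} and the monotonicity of $w$, we have $w\le C$ on $B_\rho(x)\times[0,t]$. Hence $c\ge\kappa_0>0$ there.

Let $\zeta(y)=(e^{-\varepsilon|y-x|}-e^{-\varepsilon\rho})_+$ and $I=\int ps^2\zeta^2$. Testing \eqref{eq:sys} with $s\zeta^2$ gives
\[
\frac12I'+\int p|\nabla(s\zeta)|^2+\int\Big(pc+\frac12p_t\Big)s^2\zeta^2=\int ps^2|\nabla\zeta|^2 .
\]
By \eqref{eq:hyp}, $p_t=-\varphi'(c)s\,pc\ge-pc$. Also $|\nabla\zeta|\le\varepsilon(\zeta+e^{-\varepsilon\rho})$ on $B_\rho(x)$. With $\varepsilon^2=\kappa_0/8$ we obtain
\[
I'+\frac{\kappa_0}2I\le C\sigma^2\rho^ne^{-2\varepsilon\rho},\qquad I(0)=0 .
\]
Therefore $\int_{B_2(x)}s^2\le C\sigma^2e^{-\kappa\rho}$ at all times up to $t$. In $B_2(x)$ we extend $s$ by zero and $p$ by $\varphi(1)$ to negative times. Then \eqref{eq:moser1} gives $s(x,t')\le C\sigma e^{-\kappa\rho}$ for $t'\le t$. Hence
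\[
1-c(x,t)\le Cw(x,t)\le C\xi^2e^{-\kappa\rho},
\]
which implies \eqref{eq:main2}.
\end{proof}

\subsection{Sharpness}

If $\varphi\equiv1$, the error in \eqref{eq:main1} is only logarithmic. Indeed $\Hop w=-1+e^{-w}$, so $w\ge W$. With $L=\log(e+\sigma T)$, the function $(w-L)/(1-e^{-L})$ satisfies $\Hop\le-1$ where it is positive, and it is at most $\sigma t$ on $\partial\Omega$ for $t\le T$. Thus $0\le w-W\le\log(e+\sigma t)$. We now show that a change of porosity makes the error as large as \eqref{eq:main1} allows.

\begin{theorem}\label{th:sharp}
Assume \eqref{eq:hyp}, and that $\varphi'$ does not vanish on $[0,1]$. Let $(s,c)$ be a radial solution in $\Omega=B_R$, with $R\ge C$. Then there is a time $t$ such that
\[
R\le\xi(t)\le CR,\qquad\sup_\Omega|w(\cdot,t)-W(\cdot,t)|\ge\kappa\,\xi(t).
\]
\end{theorem}

\begin{proof}
Choose $t_1$ with $\xi(t_1)=C_2R$, where $C_2\ge1$ is such that $D\le C_2R/2$ in $B_R$. For $t\ge t_1$ we have $W>0$, and $c\le Ce^{-\kappa R}$ by \eqref{eq:main2}. For these times
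\begin{equation}\label{eq:diff}
\Hop(w-W)=f+\nabla\cdot F,\qquad0\le f\le Ce^{-\kappa R}.
\end{equation}

We bound the radial component $F_r$ of $F$ from below. By \eqref{eq:mass},
\[
\Phi(r,t):=\int_0^t\varphi(c)s_r\,dt'=r^{1-n}\int_0^r(\varphi(c)s+1-c)\,y^{n-1}dy\ge0 .
\]
With $g=1-1/\varphi(c)$ we have
\[
F_r=\int_0^tg\,\Phi_t\,dt'=g\,\Phi-\int_0^tg_t\,\Phi\,dt'.
\]
Both $g$ and $-g_t$ have the sign $\pm$ of $\varphi'$, and $|g_t|\ge\kappa|c_t|$. Hence
\[
\pm F_r\ge\kappa\int_0^t|c_t|\,\Phi\,dt'\ge0 .
\]
Summing the inequalities $M_j\le Cm_{j+2}$ shows that $w(x,t')\le C_3(1+w(y,t'))$ for $|x-y|\le1$. Suppose that $r\ge2$ and $w(r,t')\ge2C_3$. Then $w(\cdot,t')\ge1$ on $[r-1,r]$, so $\Phi(r,t')\ge\kappa$. At the moment when $w(r,\cdot)$ reaches $2C_3$ we still have $c\ge\kappa$, whereas $c\le Ce^{-\kappa R}$ at time $t_1$. For large $R$ it follows that $\pm F_r\ge\kappa$ for $2\le r<R$ and $t\ge t_1$.

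Let $\psi$ be the first Dirichlet eigenfunction of $B_R$, with eigenvalue $\mu R^{-2}$ and $\int\psi=1$. It is radially decreasing, and $\int_{|x|>2}|\nabla\psi|\ge\kappa/R$. Since $w-W$ is continuous and vanishes on $\partial B_R$, we may test \eqref{eq:diff} with $\psi$. For $Y=\int(w-W)\psi$ and large $R$ we get
\[
\pm\big(Y'+\mu R^{-2}Y\big)=\pm\int f\psi\pm\int F_r|\nabla\psi|\ge\frac\kappa R .
\]
Integration over $[t_1,t_1+R^2]$ gives $(2+\mu)\max|Y|\ge\kappa R$ on this interval, where $R\le\xi\le CR$.
\end{proof}

\subsection{Corners and decorations}

By Theorem \ref{th:main}, the shape of the crust is given by the level sets of $D$, up to the error in \eqref{eq:half}. We can now address the questions of \cite{Sem} by studying $D$. Let $n\ge2$.

\paragraph{Corners.} The first statement covers edges, vertices and grooves.

\begin{proposition}\label{prop:cone}
Let $\Omega=\{x_n>g(x')\}$, where $g$ is Lipschitz and positively homogeneous of degree one. Then $D$ is positively homogeneous of degree one, and $\Sigma=\{D=1\}$ is a $C^\infty$ hypersurface. Thus the Stefan front is the smooth surface $\xi\Sigma$. All points with $\frac1{10}\le c\le\frac9{10}$ lie on surfaces $\xi'\Sigma$ with $|\xi'-\xi|\le C\log(2+\xi)$.
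\end{proposition}

\begin{proof}
By uniqueness, $W(\mu x,\mu^2t)=\mu^2W(x,t)$, so $D$ is homogeneous and $\Sigma$ is the free boundary at $\xi=1$. If $e_n\ge\mathrm{Lip}(g)|e'|$, then $\Omega+e\subset\Omega$, and comparison gives $W(x+e,t)\le W(x,t)$. So the zero set of $W(\cdot,t)$ contains a fixed cone with vertex at each of its points. By the theorems of Caffarelli \cite{Caf77} and Kinderlehrer--Nirenberg \cite{KN}, the free boundary of \eqref{eq:obst} is $C^\infty$ near every point at which this zero set has positive density; see also \cite[Section 3]{FRS}. The last claim follows from \eqref{eq:main2}.
\end{proof}

For a right angle the amount of rounding can be computed. Let
\[
\EK(m)=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1-m\sin^2\vartheta}},\qquad
\mathcal C=\Big\{\frac2\pi\big(\EK(1-m),\EK(m)\big):\ 0<m<1\Big\}.
\]
The curve $\mathcal C$ has the asymptotes $x_1=1$ and $x_2=1$, and it meets each ray in the open quadrant exactly once. Define $N(x)>0$ by $x/N(x)\in\mathcal C$. The conformal mapping used below goes back to Polubarinova-Kochina. It has been applied to solidification in a corner in \cite{KRW} and to a related problem in \cite{Cro}, so we claim no novelty for $\mathcal C$ itself.

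\begin{proposition}\label{prop:right}
If $\Omega=(0,\infty)^2$, then $N\le D\le\sqrt{1+\sigma}\,N$.
\end{proposition}

\begin{proof}
For $\operatorname{Im}m>0$ put $A=\frac{2i}\pi\EK(m)$, $B=\frac2\pi\EK(1-m)$ and $z=A+B$. The modulus transformations of $\EK$ \cite[\S19.7]{DLMF} give
\[
z=\frac2\pi\int_0^{\pi/2}(\sin^2\vartheta-m)^{-1/2}\,d\vartheta .
\]
Thus $z$ takes values in the quadrant. As $m$ runs through $(-\infty,0)$, $(0,1)$ and $(1,\infty)$, the point $z$ runs monotonically through the positive real axis, the curve $\mathcal C$ and the positive imaginary axis. By the argument principle applied to $1/(1+z)$, the map $m\mapsto z=x_1+ix_2$ is conformal onto $G=\{N<1\}$.

Regard $A$ and $B$ as functions of $z$. Since $A'+B'=1$, there is a function $V$ on $G$ with
\[
\nabla V=(\operatorname{Re}A,\operatorname{Im}B),\qquad\Delta V=1 .
\]
Both components of $\nabla V$ are negative in $G$ and vanish on $\mathcal C$. We normalise $V=0$ on $\mathcal C$; then $V>0$ in $G$. For $m<0$ we have $\operatorname{Re}A=0$, and for $m>1$ we have $\operatorname{Im}B=0$. Hence $V$ is constant on the two axes. At the end of $G$ where $x_2\to\infty$ we have $m\to1$ and $B\to1$. There $\partial_1V=x_1-\operatorname{Re}B$ tends to $x_1-1$, so the constant is $1/2$.

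Extend $V$ by zero and let $V_\xi(x)=\xi^2V(x/\xi)$. Then $\Delta V_\xi=\one_{\{V_\xi>0\}}$ in $\Omega$, with $V_\xi=\sigma t$ on $\partial\Omega$ and $\{V_\xi>0\}=\{N<\xi\}$. Comparison on $[0,t]$ gives $W(\cdot,t)\le V_\xi$, and hence $D\ge N$. On the other hand $\Delta W\le1+\sigma$ by \eqref{eq:basic}. So the bounded function $(1+\sigma)V_{\xi/\sqrt{1+\sigma}}-W(\cdot,t)$ is subharmonic where it is positive. It vanishes on $\partial\Omega$, and is therefore nonpositive. This gives $D\le\sqrt{1+\sigma}\,N$.
\end{proof}

\begin{remark}
The curve $\mathcal C$ crosses the bisector at the distance $\frac2\pi\EK(\frac12)\approx1.1803$ from each face. From $\EK''(\frac12)=\EK(\frac12)$ and $\EK'(\frac12)=\pi/(2\EK(\frac12))$, its radius of curvature there is $\pi/(\sqrt2\,\EK(\frac12)^3)\approx0.3485$. In the original units, the reaction zone in a right-angled edge thus follows the curve $X\mathcal C$, up to a change of $X$ of order $\sigma X+\ell\log(2+X/\ell)$. This curve meets the bisector at about $1.67X$ from the edge, where its radius is about $0.35X$. The same holds in three dimensions, because $W$ does not depend on the variable along the edge.
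\end{remark}

\paragraph{Reliefs.} Finally we consider a wall with a periodic decoration of period $L$ and height $h_0$. The decoration may have undercuts.

\begin{proposition}\label{prop:relief}
Let $\Omega$ satisfy \eqref{eq:thick}, be $L$-periodic in $x_1,\dots,x_{n-1}$, and satisfy $\{x_n>h_0\}\subset\Omega\subset\{x_n>0\}$. If $x_n=y_n\ge h_0$, then
\[
|D(x)-D(y)|\le C\,x_n\,e^{-\pi(x_n-h_0)/L}.
\]
\end{proposition}

\begin{proof}
Let $u=W(\cdot+y-x,\cdot)-W$ in $\{x_n>h_0\}$, for $t\le T$. Then $|u|\le\sigma T$ and $u\,\Hop u\le0$, and $u$ has mean zero on each horizontal period cell. Let $S(x_n,t)$ be the root mean square of $u$ on such a cell, and let $\mu=2\pi/L$. Averaging $u\,\Hop u\le0$ and using the Poincar\'e inequality on the cell, we find
\[
S_t-S_{x_nx_n}+\mu^2S\le0\qquad\text{where }S>0 .
\]
Hence $S\le\sigma Te^{-\mu(x_n-h_0)}$. Since $|u|$ is subcaloric, the mean value estimate on cylinders of radius $L$ gives $|u|\le C\sigma Te^{-\mu(x_n-h_0)}$. (For $x_n\le h_0+L$ this bound is trivial.)

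Choose $T$ with $\xi(T)=D(x)$, so that $W(x,T)=0$. By \eqref{eq:quad},
\[
\kappa\,(D(x)-D(y))\le\sqrt{W(y,T)}\le C\,D(x)\,e^{-\pi(x_n-h_0)/L}.
\]
It remains to use $D(x)\le Cx_n$ and to exchange $x$ and $y$.
\end{proof}

Together with \eqref{eq:half}, this quantifies the loss of detail. All the points of a plane below the relief are converted at the same value of $X$, up to the logarithmic error and a term that decays exponentially in the ratio of the depth to the period.

\section{Conclusions and future developments}\label{sec:concl}

Under \eqref{eq:thick} and \eqref{eq:hyp}, with constant boundary concentration and a pristine initial state, the sulfation model is approximated by a single obstacle problem, uniformly in space, time and reaction rate. A forecast for a monument can therefore be obtained from the function $D$, without resolving the reaction layer, and \eqref{eq:half} bounds the resulting modelling error. The variable porosity does not affect the limit problem once $\sigma$ is fixed. When $\varphi'$ does not vanish, however, it produces in balls an error of exact order $\ell X$ in the integrated concentration.

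We do not know whether the logarithm in \eqref{eq:half} can be removed, and we have not identified the first correction to $W$. Both questions call for a finer description of the flux $F$ than the bound \eqref{eq:flux}. It would also be useful to allow a fluctuating level of pollution, as in \cite{MMU}, and a domain that shrinks when the crust is removed. The second extension would reduce the problem of scheduling partial cleanings, raised in \cite{Sem}, to a control problem for \eqref{eq:obst}.

\end{document}
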